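# THE RESTART LENGTH REQUIRED BY THE HSS PRECONDITIONER FOR GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the cycles of restarted GMRES must be to guarantee convergence on generalized saddle point problems when the symmetric/skew-symmetric splitting (HSS) preconditioner is applied exactly. Let $h$ and $s$ bound the norms of the symmetric and skew-symmetric parts, divided by the shift. For right preconditioning, with $s$ unrestricted, the least restart length that works for all problems is exactly $\max\{1,\lceil h(h^2-4)/4\rceil\}$. For left preconditioning it equals one if and only if $hs^2\le4$, and it is asymptotic to $hs^2/4$ as $s\to\infty$, uniformly in $h\ge1$. Neither the dimension nor the condition number enters. With shorter cycles GMRES can stagnate forever on problems for which the unaccelerated iteration converges.

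**Key words.** saddle point problems, matrix splittings, preconditioning, restarted GMRES, stagnation

**AMS subject classifications.** Primary, 65F10, 65F08; Secondary, 15A60

## 1. Introduction.

This paper concerns real linear systems $\mathcal A\mathbf x=\mathbf b$ with

$$\mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n},\quad m\le n.$$

Following Benzi and Golub [3], we speak of a *generalized saddle point problem* when

- $A+A^T$ and $C=C^T$ are positive semidefinite;
- $B$ has rank $m$;
- $A+A^T$ and $B$ have no nonzero null vector in common.

Then $\mathcal A$ is nonsingular and $\mathcal H=\frac12(\mathcal A+\mathcal A^T)$ is positive semidefinite [3, Lemma 1.1]. We call the problem *standard* if, in addition, $A$ is symmetric positive definite and $C=O$.

Put $\mathcal S=\frac12(\mathcal A-\mathcal A^T)$. The HSS iteration of Bai, Golub, and Ng [1] is the stationary method associated with

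$$\mathcal M=\tfrac1{2\alpha}(\mathcal H+\alpha I)(\mathcal S+\alpha I),\qquad\alpha>0.$$

It converges for every $\alpha>0$ if $A$ is positive real, that is, if $A+A^T$ is positive definite [3, Theorem 3.1]. Since it is usually slow, Benzi and Golub use $\mathcal M$ to precondition GMRES or the restarted method GMRES($k$) [12]. Restarting puts the guarantee of convergence in doubt. They recover it for standard problems and sufficiently large $\alpha$ by showing that the preconditioned matrix is then positive real [3, Theorem 4.1], so that the theory of [6] applies. The shifts used in practice, however, are often small.

Other analyses of this preconditioner have concentrated on eigenvalues [2, 4, 13], which by themselves do not exclude stagnation. Stagnation for general matrices is studied in [7, 15]. Grcar [8] and Simoncini and Szyld [14] exclude it when a polynomial in the matrix, without constant term, is positive real. Chen and Greif [5] treat preconditioned saddle point matrices whose field of values contains the origin, provided the skew-symmetric part is small. Matalon and Spillane [11] show that, for unrestricted preconditioners, left and right preconditioning can produce unrelated convergence curves, extending [9]. To our knowledge, no restart length independent of dimension and conditioning has been established for HSS outside the positive real regime.

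We show that such a length exists for every shift, and we determine its size. Throughout, norms are Euclidean, arithmetic and inner solves are exact, and *convergence* means convergence for all right-hand sides and initial guesses. Let $k_R(h)$ be the least $k$ for which right-preconditioned GMRES($k$) converges on all generalized saddle point problems, of all sizes, with $\|\mathcal H\|\le h\alpha$. Define $k_L(h,s)$ in the same way for left preconditioning, under the further restriction $\|\mathcal S\|\le s\alpha$.

**THEOREM 1.1.** *Let $h,s>0$. Then*

(i) $k_R(h)=\max\{1,\lceil h(h^2-4)/4\rceil\}$.

(ii) *$k_L(h,s)=1$ if and only if $hs^2\le4$.*

(iii) *If $h\ge1$, then $k_L(h,s)\le1+h(1+s^2)/4$. Moreover, $k_L(h,s)=(1+o(1))\,hs^2/4$ as $s\to\infty$, uniformly in $h\ge1$.*

*All three statements remain true if only standard problems are admitted.*

In particular, for $\alpha=\|\mathcal H\|$, right-preconditioned GMRES(1) always converges, whereas no fixed restart length suffices on the left. The upper bounds use only that $\mathcal A$ is nonsingular and $\mathcal H$ is positive semidefinite.

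Section 2 contains two lemmas on stagnation. Right preconditioning is analyzed in section 3 and left preconditioning in sections 4 and 5. Section 6 lists some remaining questions.

## 2. The preconditioned matrices and stagnation.

Replacing $(\mathcal A,\alpha)$ by $(\mathcal A/\alpha,1)$ does not change the preconditioned matrices, so we take $\alpha=1$ in all proofs. Let $\mathcal U=(I-\mathcal S)(I+\mathcal S)^{-1}$, an orthogonal matrix. From

$$2\mathcal A=(I+\mathcal H)(I+\mathcal S)-(I-\mathcal H)(I-\mathcal S)$$

we obtain $\mathcal A\mathcal M^{-1}=I-\mathcal T_R$ and $(\mathcal M^{-1}\mathcal A)^T=I-\mathcal T_L$, where

$$\mathcal T_R=(I-\mathcal H)\,\mathcal U\,(I+\mathcal H)^{-1},\qquad
\mathcal T_L=(I+\mathcal S)(I-\mathcal H)(I+\mathcal H)^{-1}(I-\mathcal S)^{-1}.$$

Let $\mathcal T$ denote either matrix. It is similar to a contraction, and $1$ is not one of its eigenvalues.

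A cycle of GMRES($k$) for a matrix $W$ leaves a residual $x$ unchanged exactly when $x^TW^jx=0$ for $1\le j\le k$. This condition is invariant under transposition of $W$. For both of our matrices it reads, after normalization,

$$x^T\mathcal T^jx=1,\qquad 0\le j\le k. \tag{2.1}$$

A solution of (2.1) is called a *stagnation vector*. Started from such a residual, GMRES($k$) never moves. If there is none, every unit vector is strictly shortened by some residual polynomial, and the same polynomial works in a neighborhood. By compactness, each cycle then reduces the residual by at least a fixed factor. Thus GMRES($k$) converges if and only if (2.1) has no solution. For $k=1$ this is equivalent to $I-\mathcal T$ being positive real, because its trace is positive.

**REMARK 2.1.** The split-preconditioned matrix is

$$2(I+\mathcal H)^{-1}\mathcal A(I+\mathcal S)^{-1}=I-(I+\mathcal H)^{-1}(I-\mathcal H)\,\mathcal U.$$

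The last product is the contraction on which the proofs in [1, 3] are based. It has no nonzero fixed vector, so the split-preconditioned matrix is positive real for every $\alpha>0$. Stagnation can therefore arise only when both factors are placed on one side.

Our upper bounds rest on the following identity.

**LEMMA 2.2.** *Let $x$ satisfy (2.1), and let $t_1+\dots+t_k=1$. Define $z_0=x$ and $z_j=\mathcal Tz_{j-1}-t_jx$ for $1\le j\le k$. Then $x^Tz_k=0$ and*

$$\sum_{j=0}^{k-1}\bigl(\|\mathcal Tz_j\|^2-\|z_j\|^2\bigr)=\|z_k\|^2. \tag{2.2}$$

*Proof.* Put $c_j=x^Tz_j$. Since $z_j\in\operatorname{span}\{x,\dots,\mathcal T^jx\}$, (2.1) gives $x^T\mathcal Tz_j=c_j$ for $j<k$. Hence $c_j=c_{j-1}-t_j$, with $c_0=1$ and $c_k=0$. The vectors $\mathcal Tz_{j-1}$ and $z_j$ differ only in their components along $x$, so

$$\|\mathcal Tz_{j-1}\|^2-\|z_j\|^2=c_{j-1}^2-c_j^2.$$

The sum over $1\le j\le k$ equals $1=\|z_0\|^2$, which is (2.2). □

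For the lower bounds we use a separation argument of the kind applied to the generalized field of values in [7].

**LEMMA 2.3.** *Fix the side of preconditioning, $k\ge1$, $h>0$, and $s\in(0,\infty]$. Suppose GMRES($k$) converges on all standard problems with $\|\mathcal H\|\le h$ and $\|\mathcal S\|\le s$. Then there is a real polynomial $p\ne0$, with $\deg p\le k$ and $p(1)=0$, such that*

$$x^Tp(\mathcal T)x\ge0\quad\text{for all }x \tag{2.3}$$

*whenever $\mathcal T$ is formed from matrices of order at least two of the form $\mathcal H=\lambda vv^T$ and $\mathcal S=-\mathcal S^T$, with $\|v\|=1$, $0\le\lambda\le h$, and $\|\mathcal S\|\le s$.*

*Proof.* Consider the vectors $(x^T(I-\mathcal T)^jx)_{j=1}^k$, where $x\ne0$ and the problem ranges over the standard problems in the hypothesis. A direct sum of two such problems is, after a permutation, another one. The vectors therefore form a convex set. By hypothesis it does not contain the origin, so some nonzero linear functional is nonnegative on it. This yields a polynomial $p$ satisfying (2.3) for all these standard problems.

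Now let $\mathcal H=\lambda vv^T$. Reduce $\mathcal S$ to tridiagonal form in an orthonormal basis whose first vector is $v$, and list the odd-numbered basis vectors first. Since $\mathcal S$ has zero diagonal, $\mathcal H+\mathcal S$ takes saddle point form with $A=\lambda e_1e_1^T$, $C=O$, and $m\le n$. This is a limit of standard problems obeying the same norm bounds. Inequality (2.3) follows by continuity. □

## 3. Analysis of right preconditioning.

For $h>2$ set

$$a=1-\frac1{(h+1)^2},\qquad b=1-\frac1{(h-1)^2},\qquad\kappa=\frac{h(h^2-4)}4.$$

Then $0<b<a<1$, and

$$\frac1\kappa=\frac1b-\frac1a,\qquad\frac ba=\frac{h^3-3h-2}{h^3-3h+2}. \tag{3.1}$$

**THEOREM 3.1.** *Let $\mathcal A$ be nonsingular, with $\mathcal H$ positive semidefinite and $\|\mathcal H\|\le h\alpha$. If $k\ge1$ and $4k\ge h(h^2-4)$, then right-preconditioned GMRES($k$) converges.*

*Proof.* Suppose $x$ is a stagnation vector for $\mathcal T=\mathcal T_R$. If $h\le2$, then $\|\mathcal T\|\le1$, and $x^T\mathcal Tx=1$ forces $\mathcal Tx=x$, which is impossible. So let $h>2$.

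The symmetric matrix $P=a^{-1}\bigl(I-(I+\mathcal H)^{-2}\bigr)$ has its spectrum in $[0,1]$. Write $|z|_P^2=z^TPz$. We claim that

$$\|\mathcal Tz\|^2-\|z\|^2\le b\,|\mathcal Tz|_P^2-a\,|z|_P^2\quad\text{for all }z. \tag{3.2}$$

With $w=\mathcal U(I+\mathcal H)^{-1}z$ we have $\|w\|^2=\|z\|^2-a|z|_P^2$ and $\mathcal Tz=(I-\mathcal H)w$. After diagonalizing $\mathcal H$, it suffices to check that

$$\lambda(\lambda-2)\le\frac ba\,\frac{\lambda(\lambda+2)(\lambda-1)^2}{(\lambda+1)^2},\qquad0\le\lambda\le h.$$

For $\lambda>0$ this is equivalent, by (3.1), to $\lambda^3-3\lambda\le h^3-3h$, which holds because $h>2$.

Next, $|x|_P>0$. Otherwise $Px=0$, and (2.1) and (3.2) would give

$$\|\mathcal Tx-x\|^2=\|\mathcal Tx\|^2-1\le b\,|\mathcal Tx-x|_P^2\le b\,\|\mathcal Tx-x\|^2,$$

so that again $\mathcal Tx=x$.

Put $\kappa_j=\kappa$ for $j<k$ and $\kappa_k=b/(1-b)$. Since $k\ge\kappa$,

$$\Sigma:=\sum_{j=1}^k\frac1{\kappa_j}=\frac k\kappa-1+\frac1a\ge\frac1a.$$

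Apply Lemma 2.2 with $t_j=1/(\kappa_j\Sigma)$. From (2.2) and (3.2),

$$a|x|_P^2\le\sum_{j=1}^{k-1}\bigl(b|z_j+t_jx|_P^2-a|z_j|_P^2\bigr)+\bigl(b|z_k+t_kx|_P^2-\|z_k\|^2\bigr). \tag{3.3}$$

For $c>b$ and real $\xi,\tau$, the Cauchy–Schwarz inequality gives

$$b(\xi+\tau)^2-c\xi^2\le\frac{\tau^2}{1/b-1/c}.$$

Use this with $c=a$ for $j<k$ and with $c=1$ for $j=k$. By the triangle inequality and $|z_k|_P\le\|z_k\|$, the $j$th term of (3.3) is at most $\kappa_jt_j^2|x|_P^2$.

For the last term this bound is strict. That is clear if $|z_k|_P<\|z_k\|$. Otherwise $Pz_k=z_k$, hence $x^TPz_k=x^Tz_k=0$, and the term equals

$$(b-1)\|z_k\|^2+bt_k^2|x|_P^2<\kappa_kt_k^2|x|_P^2.$$

Consequently $a<\sum_j\kappa_jt_j^2=1/\Sigma\le a$, a contradiction. □

The bound cannot be improved for any $k$.

**THEOREM 3.2.** *If $k\ge1$ and $4k<h(h^2-4)$, then right-preconditioned GMRES($k$) has a stagnation vector for some standard problem with $\|\mathcal H\|\le h\alpha$.*

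*Proof.* Suppose not, and take $p$ from Lemma 2.3 with $s=\infty$. Cayley transforms of skew-symmetric matrices are dense among orthogonal matrices of determinant one. Hence (2.3) holds with any such matrix as $\mathcal U$. Choosing $\mathcal H=O$ and a plane rotation shows that $\Re p\ge0$ on the unit circle. The mean of $\Re p$ there is $p(0)$, and $p$ is real and nonzero, so $p(0)>0$.

Let $e_0,\dots,e_{k+1}$ be an orthonormal basis of $\mathbb R^{k+2}$. Since $k<\kappa$, we may define

$$\rho=a/b,\qquad\mu=\sqrt{(1-k/\kappa)/2},\qquad\varepsilon=\sqrt\kappa\,(\rho-1)\mu,$$

$$v=\mu e_0+\kappa^{-1/2}\sum_{l=1}^ke_l+\mu e_{k+1},\qquad x_j=e_0+\varepsilon\sum_{l=1}^j\rho^{j-l}e_l\quad(0\le j\le k).$$

By (3.1), $\kappa(\rho-1)=a$, so $\varepsilon^2=(b\rho^2-a)\mu^2$. Direct summation gives $x_0^Tx_j=1$ and

$$\|v\|=1,\qquad v^Tx_j=\mu\rho^j,\qquad x_{i+1}^Tx_{j+1}-x_i^Tx_j=(b\rho^2-a)\mu^2\rho^{i+j}, \tag{3.4}$$

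the last relation for $0\le i,j<k$.

The vectors $x_0,\dots,x_k,v$ are linearly independent. Their Gram matrix thus remains positive definite when a small $\eta>0$ is subtracted from its first $k+1$ diagonal entries. Replace the vectors by ones having this new Gram matrix. Relations (3.4) are preserved, as is $x_0^Tx_j=1$ for $j\ge1$, but now $\|x_0\|^2=1-\eta$.

Set $\mathcal H=hvv^T$, so that $(I+\mathcal H)^{-2}=I-avv^T$ and $(I-\mathcal H)^{-2}=I-bvv^T$. By (3.4), the families

$$(I+\mathcal H)^{-1}x_j\quad\text{and}\quad(I-\mathcal H)^{-1}x_{j+1},\qquad0\le j<k,$$

have equal Gram matrices. Some orthogonal $\mathcal U$ maps the first onto the second. Since they span proper subspaces, we can arrange that $\det\mathcal U=1$. Then $\mathcal T_Rx_j=x_{j+1}$ for $j<k$, and

$$x_0^Tp(\mathcal T_R)x_0=p(1)-\eta\,p(0)<0,$$

contradicting (2.3). □

This proves Theorem 1.1(i). Equivalently, let $h_k>2$ solve $h^3-4h=4k$. Convergence is guaranteed for $\alpha\ge\|\mathcal H\|/h_k$, and no smaller multiple of $\|\mathcal H\|$ will do; see Table 3.1. The first entry is the sharp threshold for $\mathcal A\mathcal M^{-1}$ to be positive real.

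TABLE 3.1. *Smallest ratio $\alpha/\|\mathcal H\|$ guaranteeing convergence of right-preconditioned GMRES($k$), rounded up.*

| $k$ | 1 | 2 | 5 | 10 | 20 | 30 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| $1/h_k$ | 0.420 | 0.378 | 0.313 | 0.263 | 0.217 | 0.193 | 0.165 | 0.133 |

**REMARK 3.3.** If $\mathcal H$ is diagonally dominant, then after the diagonal scaling of [3, (2.6)] its norm is at most 2, by Gershgorin's theorem. For such generalized saddle point problems, right-preconditioned GMRES(20) converges on the scaled system for all $\alpha\ge0.434$, whatever the mesh and the strength of convection.

## 4. Analysis of left preconditioning.

From now on $\mathcal T=\mathcal T_L$. If $z=(I-\mathcal S)(I+\mathcal H)y$, then

$$z=(I-\mathcal S\mathcal H)y+(\mathcal H-\mathcal S)y,\qquad
\mathcal Tz=(I-\mathcal S\mathcal H)y-(\mathcal H-\mathcal S)y. \tag{4.1}$$

We begin with $k=1$, which gives Theorem 1.1(ii).

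**THEOREM 4.1.** *Let $\mathcal A$ be nonsingular, with $\mathcal H$ positive semidefinite. If $4\alpha^3\ge\|\mathcal S\mathcal H\mathcal S^T\|$, then $\mathcal M^{-1}\mathcal A$ is positive real. On the other hand, if $hs^2>4$, then left-preconditioned GMRES(1) has a stagnation vector for some standard problem with $\|\mathcal H\|\le h\alpha$ and $\|\mathcal S\|\le s\alpha$.*

*Proof.* Put $r=(\mathcal H-\mathcal S)y=\mathcal A^Ty$. By (4.1),

$$\tfrac12z^T(I-\mathcal T)z=\|r-\tfrac12\mathcal S\mathcal Hy\|^2+y^T\mathcal Hy-\tfrac14\|\mathcal S\mathcal Hy\|^2. \tag{4.2}$$

Since $\|\mathcal S\mathcal Hy\|^2\le\|\mathcal S\mathcal H\mathcal S^T\|\,y^T\mathcal Hy\le4y^T\mathcal Hy$, this is nonnegative. If it vanishes, then $r=\frac12\mathcal S\mathcal Hy$, which is orthogonal to $\mathcal Hy$. In that case

$$0\le y^T\mathcal Hy=r^Ty=-\tfrac12(\mathcal Hy)^T(\mathcal Hy-r)=-\tfrac12\|\mathcal Hy\|^2.$$

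Thus $\mathcal Hy=0$, $r=0$, and $y=0$.

Suppose the second assertion fails. Lemma 2.3 then gives a nonzero multiple of $I-\mathcal T$ with nonnegative quadratic form. The multiple is positive, as one sees by taking $\mathcal H=O$ and $\mathcal S\ne O$. Choose $\sigma\in(0,s)$ with $h\sigma^2>4$, and in $\mathbb R^3$ let

$$\mathcal H=he_1e_1^T,\qquad\mathcal S=\sigma(e_2e_1^T-e_1e_2^T)+\delta(we_3^T-e_3w^T),\qquad y=e_1+\delta^{-1}e_3,$$

where $w=he_1-\sigma(1+h/2)e_2$. As $\delta\to0$ we have $\|\mathcal S\|\to\sigma$, $\mathcal S\mathcal Hy\to h\sigma e_2$, and $r\to\frac12h\sigma e_2$. Hence (4.2) tends to $h-h^2\sigma^2/4<0$, a contradiction. □

**REMARK 4.2.** For $A=A^T$ and $C=O$ the condition is $\alpha\ge(\|BAB^T\|/4)^{1/3}$. It can replace the explicit value of $\alpha^*$ in the proof of [3, Theorem 4.1], which is homogeneous of degree three in $\mathcal A$ and hence cannot be valid for every scaling. Theorems 3.1 and 4.1 also extend that result to singular or nonsymmetric $A$ and to $C\ne O$.

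**THEOREM 4.3.** *Let $\mathcal A$ be nonsingular, with $\mathcal H$ positive semidefinite, $\|\mathcal H\|\le h\alpha$, and $\|\mathcal S\|\le s\alpha$. Left-preconditioned GMRES($k$) converges if*

$$4(k+1)>(h+1/k)(1+s^2).$$

*When $h\ge1$, this holds whenever $4k>h(1+s^2)$.*

*Proof.* Let $G=\mathcal S(I-\mathcal S)^{-1}$. Every vector satisfies $\|z\|^2=\|(I-\mathcal S)^{-1}z\|^2+\|Gz\|^2$. With $y$ as in (4.1), we have $\|(I-\mathcal S)^{-1}z\|=\|(I+\mathcal H)y\|$ and $\|(I-\mathcal S)^{-1}\mathcal Tz\|=\|(I-\mathcal H)y\|$. Therefore

$$\|\mathcal Tz\|^2-\|z\|^2=\|G\mathcal Tz\|^2-\|Gz\|^2-4y^T\mathcal Hy. \tag{4.3}$$

Suppose $x$ is a stagnation vector. Then $Gx\ne0$. Indeed, $\mathcal Sx=0$ would give $1=x^T(I-\mathcal H)(I+\mathcal H)^{-1}x$, hence $\mathcal Hx=0$ and $\mathcal Ax=0$.

Apply Lemma 2.2 with $t_j=1/k$. Let $y_j$ correspond to $z_j$, let $\bar z,\bar y$ be the averages over $0\le j<k$, and put $w=(I-\mathcal S)^{-1}z_k$. We have

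$$\|G\mathcal Tz_j\|^2=\|Gz_{j+1}\|^2+\tfrac2k(G\mathcal Tz_j)^TGx-\tfrac1{k^2}\|Gx\|^2.$$

Insert this and (4.3) into (2.2). By convexity of $y\mapsto y^T\mathcal Hy$,

$$\|w\|^2+(1+\tfrac1k)\|Gx\|^2+4k\,\bar y^T\mathcal H\bar y\le2(G\mathcal T\bar z)^TGx. \tag{4.4}$$

Summing the recurrence for $z_j$ gives $\mathcal T\bar z-\bar z=z_k/k$. By (4.1), this means that $\mathcal S\bar y=\mathcal H\bar y+(I-\mathcal S)w/(2k)$. Hence

$$G\mathcal T\bar z=\mathcal S(I+\mathcal H)\bar y+\tfrac1k\mathcal Sw=(I+\mathcal S)\bigl(\mathcal H\bar y+\tfrac1{2k}w\bigr).$$

Since $(I+\mathcal S)^TG=\mathcal S$, the right-hand side of (4.4) equals

$$2\bar y^T\mathcal H\mathcal Sx+\tfrac1kw^T\mathcal Sx\le4k\,\bar y^T\mathcal H\bar y+\|w\|^2+\Bigl(\frac h{4k}+\frac1{4k^2}\Bigr)\|\mathcal Sx\|^2.$$

Finally $\|\mathcal Sx\|^2\le(1+s^2)\|Gx\|^2$, and so $4(k+1)\le(h+1/k)(1+s^2)$. This proves the first assertion. If $h\ge1$ and $4k>h(1+s^2)$, then $(1+s^2)/k<4$, and the second follows. □

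## 5. Sharpness of the bound for left preconditioning.

It remains to prove the lower bound in Theorem 1.1(iii). We construct a model in continuous time and then embed it in $\mathcal T_L$. The integral equation (5.2) below is the continuous form of the equations of linear prediction, as in Krein's theory [10].

**LEMMA 5.1.** *For every $\gamma>1$ there exist $\gamma_0\in(0,\gamma)$, a real square matrix $L$, and vectors $c,u$ such that $L+L^T=cc^T$ and the function $r(t)=u^T(I+\gamma_0cc^T)e^{-tL}u$ satisfies*

$$r'(0)>\int_0^1|r''(t)|\,dt. \tag{5.1}$$

*Proof.* For $\phi$ in the Sobolev space $H^2(0,\infty)$ put

$$r_\phi(t)=\int_0^\infty\phi(\xi)\phi(\xi+t)\,d\xi+\gamma_0\phi(0)\phi(t).$$

Suppose first that $\phi$ is a polynomial times $e^{-t}$. Then $\phi$ and its derivatives span a finite-dimensional subspace of $L^2(0,\infty)$. In an orthonormal basis of this subspace, let $L$ represent $-d/dt$, let $c^T$ represent evaluation at zero, and let $u$ represent $\phi$. Integration by parts gives $L+L^T=cc^T$. Since $e^{-tL}$ is translation, $r=r_\phi$.

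Such functions are dense in $H^2(0,\infty)$. Indeed, they are dense in $L^2$, and the isomorphism $(1-d/dt)^2:H^2\to L^2$ maps this class onto itself. Both sides of (5.1) depend continuously on $\phi\in H^2$. It therefore suffices to find $\gamma_0$ and any $\phi\in H^2$ for which $r_\phi$ satisfies (5.1).

Choose $d>1$ and $\nu$ with $1/\gamma<\nu<1/d$. Let $\ell(t)=\nu/(1-\nu d)+\eta|t|$, and consider

$$f(t)+\int_0^d\ell(t-\xi)f(\xi)\,d\xi=\ell(t),\qquad0\le t\le d. \tag{5.2}$$

For $\eta=0$ the operator on the left is invertible on $C[0,d]$, and $f\equiv\nu$. For small $\eta$ there is thus a solution $f=\nu+O(\eta)$. Differentiation gives $f'=O(\eta)$ and $f''=-2\eta f$, so $f$ is smooth. Fix $\eta>0$ so small that

$$f>0,\qquad\int_0^df<1,\qquad\gamma_0:=1/f(0)<\gamma,\qquad J:=f(0)^2+2f'(0)-2\eta>0.$$

Extend $f$ by zero and let $\psi=f+f*f+\cdots\in L^1\cap L^\infty$. Since $\psi=f+f*\psi$, the function $\psi$ is smooth on $[0,d]$, with $\psi(0)=f(0)$ and $\psi'(0)=f'(0)+f(0)^2$.

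Put $\check\psi(t)=\psi(-t)$ and $\tilde\ell=\psi+\check\psi+\psi*\check\psi$. Then $\tilde\ell-f*\tilde\ell=f+\check\psi$. By (5.2), the even function $D=\tilde\ell-\ell$ satisfies $D=f*D$ on $(0,d)$. This relation involves only values of $D$ in $(-d,d)$, and $\int f<1$, so $D=0$ on $(0,d)$. Consequently the symmetric kernel

$$\Gamma(\tau,t)=\int_0^\infty\psi(\xi+\tau)\psi(\xi+t)\,d\xi+\gamma_0\psi(\tau)\psi(t)$$

is given on the triangle $0\le\tau\le t\le d$ by

$$\Gamma(\tau,t)=\ell(t-\tau)-\psi(t-\tau)-\int_0^\tau\psi(\xi)\psi(\xi+t-\tau)\,d\xi+\gamma_0\psi(\tau)\psi(t).$$

It is smooth on this triangle, where $\Gamma(0,t)=\ell(t)$ and

$$\partial_\tau\Gamma(0,0)=-\eta+2\psi'(0)-\psi(0)^2=\eta+J.$$

Let $0\le\tau\le\delta$. By smoothness and symmetry, $t\mapsto\partial_t\Gamma(\tau,t)$ equals $\eta+J+O(\delta)$ for $t<\tau$ and $\eta+O(\delta)$ for $t>\tau$. Apart from the jump at $t=\tau$, its total variation on $[0,d]$ is $O(\delta)$, because $\partial_t^2\Gamma$ is bounded for $t<\tau$ and is $O(\delta)$ for $t>\tau$.

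Take a smooth probability density $\chi$ supported in $(0,\delta)$, with $\delta<d-1$, and set $\phi(t)=\int\chi(\tau)\psi(t+\tau)\,d\tau$. Then $\phi\in H^2$ and

$$r_\phi(t)=\iint\chi(\tau)\chi(\tau')\,\Gamma(\tau,\tau'+t)\,d\tau\,d\tau'.$$

As $t$ runs through $[0,1]$, the jump is crossed when $\tau'<\tau$, an event of probability $1/2$. Hence

$$r_\phi'(0)=\eta+J/2+O(\delta),\qquad\int_0^1|r_\phi''|\le J/2+O(\delta).$$

This gives (5.1) for small $\delta$. □

**THEOREM 5.2.** *For every $\gamma>1$ there is $s_0$ with the following property. If $h\ge1$, $s\ge s_0$, and $k=\lfloor hs^2/(4\gamma)\rfloor$, then left-preconditioned GMRES($k$) has a stagnation vector for some standard problem with $\|\mathcal H\|\le h\alpha$ and $\|\mathcal S\|\le s\alpha$.*

*Proof.* Fix $\gamma_0,L,c,u$ as in Lemma 5.1. All limits below are for $s\to\infty$ and are uniform in $h\ge1$. Suppose no such standard problem exists, and take $p$ from Lemma 2.3.

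We first find a circle on which $\Re p\ge0$. Let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1$ and $|1-\zeta|\le s|1+\zeta|$. Choose

$$\mathcal H=\frac{1-|\zeta|^2}{1+|\zeta|^2}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
\mathcal S=\frac{|1-\zeta|}{|1+\zeta|}\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Then $\mathcal T$ is similar to the product of $\operatorname{diag}(|\zeta|^2,1)$ and a rotation with cosine $2\Re\zeta/(1+|\zeta|^2)$. Its trace is $2\Re\zeta$ and its determinant is $|\zeta|^2$. Thus $\zeta$ is an eigenvalue, and (2.3) implies $\Re p(\zeta)\ge0$.

With $\beta=s/(1+s)$, this applies to every $\zeta=1-\beta+\beta e^{i\theta}$. The real polynomial $\tilde p(z)=p(1-\beta+\beta z)$ is nonzero and vanishes at $1$. We can therefore write

$$\Re\tilde p(e^{i\theta})=(2-2\cos\theta)\sum_{|j|<k}\omega_je^{ij\theta}, \tag{5.3}$$

where the sum is even, nonnegative, and not identically zero. In particular $\omega_{-j}=\omega_j$, $|\omega_j|\le\omega_0$, and $\omega_0>0$.

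Next we embed $L$. Put

$$\sigma=\sqrt{4\gamma_0k/h},\qquad w=\sqrt{\gamma_0}\,c,\qquad\Omega=(L^T-L)/(4k),$$

so that $\sigma/s\to\sqrt{\gamma_0/\gamma}<1$. For a matrix $X$ with $\|X-L\|\le1$, define

$$\Lambda=\frac X{2k},\qquad q^T=-\sigma^{-2}w^T(I-\Lambda/h),\qquad g^T=w^T/h+(q-w)^T\Lambda.$$

Since $h\Lambda\to0$, we have $\sigma^2q\to-w$ and $hg\to w$, uniformly in $X$. The continuous map $X\mapsto-2k(gq^T+\Omega)$ thus converges uniformly to the constant

$$\tfrac12cc^T+\tfrac12(L-L^T)=L.$$

For large $s$ it has a fixed point $X$, by Brouwer's theorem, and $X\to L$. For this choice $\Lambda=-gq^T-\Omega$. Set

$$\mathcal H=he_1e_1^T,\qquad
\mathcal S=\begin{bmatrix}0&-\sigma&0\\\sigma&0&-g^T\\0&g&\Omega\end{bmatrix},\qquad
Y=\begin{bmatrix}w^T/(h\sigma)\\q^T\\I\end{bmatrix},\qquad
Z=\begin{bmatrix}w^T/(h\sigma)\\(q-w)^T\\I\end{bmatrix}.$$

Then $\|\mathcal S\|\le\sigma+O(1)\le s$ for large $s$, and $Z^TZ\to I+\gamma_0cc^T$. Multiplying out gives $(I-\mathcal S\mathcal H)Y=Z$ and $(\mathcal H-\mathcal S)Y=Z\Lambda$. By (4.1), $\mathcal TZ(I+\Lambda)=Z(I-\Lambda)$. Hence $\tilde{\mathcal T}=I-\beta^{-1}(I-\mathcal T)$ satisfies

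$$\tilde{\mathcal T}Z=Z(I-\tilde L/k),\qquad\tilde L=\beta^{-1}X(I+\Lambda)^{-1}\to L.$$

Let $x=Zu$ and $r_j=x^T\tilde{\mathcal T}^jx=u^TZ^TZ(I-\tilde L/k)^ju$. Write $\Delta_j=r_{j+1}-2r_j+r_{j-1}$. The order of $L$ is fixed, so

$$k(r_1-r_0)\to r'(0),\qquad k^2\Delta_j=r''(j/k)+o(1)$$

uniformly for $1\le j<k$. By (5.1), $r_1-r_0>\sum_{j=1}^{k-1}|\Delta_j|$ for all large $s$.

Finally, apply to (5.3) the linear functional that sends $e^{ij\theta}$ to $r_{|j|}$. Since $p(\mathcal T)=\tilde p(\tilde{\mathcal T})$, the result is

$$x^Tp(\mathcal T)x=-2\omega_0(r_1-r_0)-2\sum_{j=1}^{k-1}\omega_j\Delta_j<0,$$

contradicting (2.3). □

Since $\gamma>1$ is arbitrary, Theorems 4.3 and 5.2 prove Theorem 1.1(iii).

## 6. Conclusions and future work.

Restarted GMRES with the exact HSS preconditioner converges on every generalized saddle point problem and for every shift, provided the restart length exceeds a bound that involves only $\|\mathcal H\|/\alpha$ and $\|\mathcal S\|/\alpha$. The three placements of the preconditioner give the same eigenvalues but different requirements. As $\alpha\to0$, the worst-case restart length is one for split preconditioning, asymptotically $\|\mathcal H\|^3/(4\alpha^3)$ on the right (with $\mathcal S$ unrestricted), and asymptotically $\|\mathcal H\|\,\|\mathcal S\|^2/(4\alpha^3)$ on the left.

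These are worst-case statements. A particular problem may need much shorter cycles, and the reduction factor per cycle still depends on the problem. We have not found the exact value of $k_L(h,s)$ for all $h$ and $s$, nor the gain in right preconditioning when $\|\mathcal S\|$ is also bounded. Rates of convergence above the thresholds and the effect of inexact inner solves remain to be studied.
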